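# Sharp Bounds on the Number of Stages in Successive Goal Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

When no single hyperplane discriminates between two groups, it is natural to use several. The successive goal method of Glover (1993) places a hyperplane so that the points beyond it all belong to one group, segregates those points, and continues with the rest. Its alternating hierarchy variant does this for both groups at each stage. The multisurface method has the same structure (see Mangasarian, 1968), and the resulting classifiers are now called linear decision lists. Glover treats the number of stages as a decision parameter and leaves open which points are best segregated at each stage. This raises the question of how much any such choice can achieve.

Earlier work approaches the question from two sides. On the Boolean cube, explicit functions are known to need exponentially long lists (see Chattopadhyay, Mahajan, Mande, and Saurabh, 2019). In Euclidean space, attention has gone to trees, which may subdivide both sides of every hyperplane. Their size has been studied for groups that lie a given distance apart (see Moshkovitz, Yang, and Chaudhuri, 2021), and their accuracy for regions with regular boundaries is classical (see Korostelev and Tsybakov, 1993; and Donoho, 1999). For these geometric classes we know of no earlier lower bound on lists that exceeds the bound for trees.

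Our purpose is to determine the worst-case number of stages, up to constant factors, in each fixed dimension d ≥ 2. Two groups a distance δ apart in the unit ball can require order δ^(−(d+1)) stages, although a tree needs only order δ^(−d) hyperplanes. If the groups keep a distance δ from a boundary of bounded curvature, the corresponding orders are δ^(−d/2) and δ^(−(d−1)/2). In both cases successive separation costs exactly one additional dimension. We also find the exact dependence on the curvature, and the exact order for groups divided by k flat boundaries.

The lower bounds hold for every choice of objective, weights and normalization, and they survive when some misclassification is allowed. For separated groups and curved boundaries, they are attained by a procedure that solves a single linear program and then only shifts hyperplanes. We further obtain the exact rate at which lists approximate regions with Hölder boundaries when d ≥ 3, and the exact cost of converting a tree with a margin into a list when d = 2.

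## SUCCESSIVE RULES AND TREES

The data are points A_i in the closed unit ball B of R^d, each belonging to Group 1 or Group 2. Euclidean length is written |·|. Unless otherwise stated, c and C denote positive constants that depend only on d and may change from line to line.

A *successive rule of length K* is a sequence of open half spaces

H_t = {A : A·u_t > b_t}, with |u_t| = 1 and t = 1, …, K,

each assigned to a group, together with a default group. A point receives the group of the first half space that contains it. We represent the default by a last half space H_(K+1) containing B, and put

P_0 = B, P_t = P_(t−1) \ H_t, Q_t = P_(t−1) ∩ H_t.

The *remainders* P_t are convex, and the *pieces* Q_t form a partition of B into convex sets.

A stage of Glover's shifting procedure, or of the alternating hierarchy method, contributes at most two half spaces. Lower bounds on length are therefore lower bounds on stages, up to a factor of two. Glover also mentions separation in binary *tree* form, which we use for comparison. A tree with K hyperplanes partitions B into K + 1 convex leaves.

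We consider three classes of finite data sets.

*Separated.* Points of different groups are at least δ apart.

*Curved.* Group 1 lies inside a region Ω, Group 2 lies outside it, and all points are at least δ from its boundary. The region is *ρ-round*: its boundary is a C² hypersurface, and at each boundary point there are two tangent open balls of radius ρ, one inside Ω and one outside.

*Flat.* There are k hyperplanes such that any two points of different groups lie on opposite sides of one of them, each at distance at least δ from it.

Table 1 gives the worst case, over each class, of the fewest hyperplanes that classify every point correctly. Each entry is both an upper and a lower bound, up to factors depending only on d.

**Table 1. Hyperplanes Required for Perfect Separation (d ≥ 2)**

| Class | Range | Successive rule | Tree |
|---|---|---|---|
| Separated | δ ≤ c | δ^(−(d+1)) | δ^(−d) |
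| Curved | ρ ≤ c, δ ≤ cρ | ρ^(−1)(ρδ)^(−d/2) | ρ^(−1)(ρδ)^(−(d−1)/2) |
| Flat | k ≥ C, δ ≤ c/k | k^d/δ | k^d |

## A LINEAR PROGRAM THAT SCHEDULES THE STAGES

We give each point a priority f_i and a weighting vector x_i. Let e_ij equal 1 when A_i and A_j belong to different groups, and 0 otherwise. Assuming both groups are nonempty, the model is as follows.

Maximize ε

subject to

f_j ≥ f_i + (A_j − A_i)·x_i + |A_j − A_i|² + εe_ij for all i, j  (1)

‖x_i − x_j‖_∞ ≤ 5|A_i − A_j| for i, j in the same group  (2)

‖x_i‖_∞ ≤ 5 for all i  (3)

Adding (1) for the pairs (i, j) and (j, i) shows that the optimum is finite.

Three familiar ideas enter here. Constraints (1) strengthen the usual inequalities for convex interpolation (see Boyd and Vandenberghe, 2004, Section 6.5.5). Slices of depth δ² and diameter of order δ underlie dentability estimates for uniformly convex spaces (see Lancien, 1995). On the Boolean cube, comparisons between minima of integer affine functions have been converted into lists by DiCicco, Podolskii, and Reichman (2024).

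### Priority Shifting Method

1. If all unsegregated points belong to one group, make it the default and stop.
2. Take as the *pivot* an unsegregated point A_i with the largest f_i.
3. Let b be the largest value of A_j·x_i over the unsegregated points of the other group.
4. Assign the half space A·x_i > b to the group of the pivot, segregate the points in it, and return to Step 1.

Let N(s) be the smallest number of balls of radius s needed to cover those data points that lie within 2s of the other group.

### Theorem 1

Suppose the method uses a feasible solution of (1)–(3) with ε ≥ w², where 0 < w ≤ 1. Then it classifies every point correctly, and the length of its rule is at most

C Σ_s N(s)/s,

where s runs through the values w, 2w, 4w, … that do not exceed 2.

*Proof.* Let s_i be the distance from a pivot A_i to the other group. Define the *scale* of the pivot to be the largest s among w, 2w, 4w, … with s ≤ max(w, s_i). Then s_i < 2s and ε + s_i² ≥ s².

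An unsegregated point A_m of the other group has f_m ≤ f_i, so (1) gives (A_m − A_i)·x_i ≤ −s². Hence b ≤ A_i·x_i − s². The pivot is therefore segregated, no point is misassigned, and every later pivot A_j satisfies

(A_j − A_i)·x_i ≤ −s².

Suppose such a later pivot is in the same group as A_i. Applying (1) with i and j exchanged, and then (2), we obtain

f_j − f_i ≤ (A_j − A_i)·x_j ≤ −s² + 5√d |A_j − A_i|².

Thus, within a set of diameter cs, the priorities of pivots of one group and of scale s differ pairwise by at least s²/2. By (1) and (3), all priorities in that set lie in an interval of length Cs. The set therefore contains at most C/s such pivots. All pivots of scale s are covered by CN(s) sets of this diameter, and summing over scales and groups gives the bound. ∎

To find solutions with large ε, call a function g a *separator of scale w* if

- on B, its gradient is 1-Lipschitz and has length at most 1;
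- g ≤ −w² on Group 1 and g ≥ w² on Group 2.

Given such a function, let σ_i be the sign of g(A_i), and set

f_i = 2|A_i|² + |g(A_i)|, x_i = 4A_i + σ_i∇g(A_i).  (4)

Constraints (2) and (3) are immediate. At A_j, the function 2|A|² + σ_i g(A) exceeds its linearization at A_i by at least (3/2)|A_j − A_i|². The value f_j exceeds this function by 2|g(A_j)|e_ij. Hence (1) holds with ε = w².

With the choice (4), the method and Theorem 1 also apply to infinite compact groups. The unsegregated sets remain compact, so the maxima in Steps 2 and 3 exist.

A separator also yields a tree. Repeatedly bisect, in every coordinate, those cubes that contain points of both groups, and stop when the diameter is at most w. In a final cube, the linearization of g at a data point errs by at most w²/2, so it separates the groups. At most CN(s) cubes with diameter in (s/2, s] contain both groups. The number of hyperplanes in the tree is therefore at most

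C + C Σ_s N(s).  (5)

### Corollary 1

The upper bounds in the first two rows of Table 1 hold. Applied to an optimal solution of (1)–(3), the method attains the bounds for successive rules without knowledge of δ, ρ or Ω.

*Proof.* For separated groups, f_i = 2|A_i|² and x_i = 4A_i are feasible with ε = δ², and N(s) ≤ Cs^(−d). Theorem 1 gives length at most Cδ^(−(d+1)). A grid of cubes of diameter less than δ gives the tree.

For a ρ-round region we use two standard properties of hypersurfaces of reach at least ρ (see Federer, 1959). The signed distance r(A) to the boundary, taken negative inside Ω, has Hessian of norm at most 2/ρ where |r| ≤ ρ/2. Within any ball of radius cρ, the boundary lies in the graph of a 1-Lipschitz function.

Fix a smooth, odd, nondecreasing function χ that is the identity on [−1/4, 1/4] and is constant on [1/2, ∞). The first property shows that g = cρ²χ(r/ρ) is a separator with w² = cρδ. The second gives N(s) ≤ Cρ^(−1)s^(1−d) for s ≤ ρ. For s > ρ the same bound follows from N(s) ≤ Cs^(−d). Now apply Theorem 1 and (5). ∎

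For flat boundaries, the sum of absolute deviations serves as the priority. Let Φ_d(k) be the sum of the binomial coefficients "k choose j" for 0 ≤ j ≤ d. This is the largest number of open cells into which k hyperplanes divide R^d.

### Theorem 2

Every data set of the flat class is classified correctly by a successive rule of length at most

Φ_d(k) + kΦ_(d−1)(k)/δ.

*Proof.* Let ℓ_1, …, ℓ_k be the signed distances to the hyperplanes, with unit gradients n_1, …, n_k. Attach each A_i to an open cell whose closure contains it, and let σ_im be the sign of ℓ_m on that cell. Run the method with

f_i = Σ_m |ℓ_m(A_i)|, x_i = Σ_m σ_im n_m.

Then f_i + (A_j − A_i)·x_i = Σ_m σ_im ℓ_m(A_j). This is at most f_j − 2δ for points of different groups, and it equals f_j for points attached to the same cell. As in Theorem 1, a pivot A_j that follows A_i has (A_j − A_i)·x_i ≤ −2δ. The priorities of the pivots attached to one cell are therefore at least 2δ apart.

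For a given cell, let W_m be the length of the set of t in [−1, 1] for which the hyperplane A·n_m = t meets the cell. The priorities attached to the cell vary by at most Σ_m W_m, so it supplies at most 1 + Σ_m W_m/(2δ) pivots.

Any hyperplane meets at most Φ_(d−1)(k) cells. Hence, for each m, the sum of W_m over all cells is at most 2Φ_(d−1)(k). Summing over cells gives the result. ∎

Splitting by all k hyperplanes gives a tree of size at most Ck^d. Every upper bound in Table 1 is now established.

## THE CONVEXITY ISSUE

A successive rule must keep its remainder convex. It can cut deeply at a sharp corner while touching little else, but a convex set cannot have sharp corners everywhere. We now show that a fixed share of the volume must be removed at places where the remainder is nearly flat. This holds for all rules, whatever the groups may be.

Fix a successive rule and a width 0 < w ≤ 1/100. For each Z with |Z| ≤ 1/8, let D_Z be the closed ball of radius 1/4 about Z. Let t(Z) be the first index for which H_t meets D_Z. Write u = u_(t(Z)) and T = Z + u/4, and define the *plate*

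Π(Z) = {T + v + hu : v·u = 0, |v| ≤ w, 0 ≤ h ≤ w²}.

We call u the normal of the plate. Since T maximizes A·u over D_Z, the whole plate lies in B ∩ H_(t(Z)).

### Theorem 3

For every successive rule and every 0 < w ≤ 1/100, the following hold.

(a) Let A be a point of a plate with normal u, and let Q_t be the piece containing A. Then |u_t − u| ≤ 17w. Moreover, A + v lies in P_(t−1) whenever

|v| ≤ w and v·u_t ≤ −36w|v|.

(b) There are at least cw^(−(d+1)) pairwise disjoint plates.

*Proof.* Let A lie in Π(Z), so that |A − T| ≤ 2w and 0 ≤ (A − T)·u ≤ w². Since A lies in H_(t(Z)), we have t ≤ t(Z). Consequently D_Z is contained in P_(t−1).

If t = t(Z), then u_t = u. Otherwise H_t contains A and misses D_Z, which gives (A − Z)·u_t > 1/4. Substituting A − Z = u/4 + (A − T) yields

|u − u_t|²/8 = (1 − u·u_t)/4 < (A − T)·u_t ≤ w² + 2w|u − u_t|.

It follows that |u − u_t| ≤ 17w.

Now let e be a unit vector with e·u_t ≤ −36w. Then e·u ≤ −19w, and

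|A + we − Z|² = 1/16 + (A − T + we)·u/2 + |A − T + we|²
≤ 1/16 + (w² − 19w²)/2 + 9w² = 1/16.

Hence A + we lies in D_Z. The convex set P_(t−1) contains the segment from A to this point, which proves (a).

For (b), suppose Π(Z) and Π(Z′) share a point A. By (a), their normals satisfy |u − u′| ≤ 34w. Write

Z′ − Z = (T′ − A) + (A − T) − (u′ − u)/4.

Each term has length at most Cw. Each also has a component along u of size at most Cw², because

|(T′ − A)·u| ≤ w² + 2w|u − u′| and |(u′ − u)·u| = |u − u′|²/2.

Thus all Z′ whose plates meet Π(Z) lie in a cylinder of volume Cw^(d+1).

Choose a maximal family of disjoint plates. It is finite, since the plates lie in B and have equal positive volume. By maximality, the associated cylinders cover the ball of radius 1/8. Comparing volumes proves (b). ∎

## GROUPS THAT RESIST SUCCESSIVE SEPARATION

Our examples consist of small islands of Group 1 surrounded by Group 2, placed so that no long straight corridor runs between them. Packings with this property are known (see Henk and Zong, 2000; and Böröczky and Tardos, 2002). We give a short proof of the version needed here.

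### Lemma

There are integers m and L, depending only on d, and a subset Λ of the grid (1/m)Z^d, such that distinct points of Λ are more than 10d apart and every segment of length L passes within 1/4 of Λ.

*Proof.* Choose m so that every point of space is within 1/16 of the grid. Work modulo 4L in each coordinate, with L large. Give the grid points independent uniform marks, and keep a point if its mark is the smallest within distance 10d. Each point is kept with a probability p > 0 that depends only on d. These events are independent for points that are pairwise more than 20d apart.

Consider a segment with grid endpoints and length between L − 1 and L + 1. Within 1/16 of it there are ⌊L/(30d)⌋ grid points that are pairwise more than 20d apart. The probability that none is kept is (1 − p)^⌊L/(30d)⌋. Up to the period there are at most (CL)^(2d) such segments. For large L, some outcome therefore keeps a point within 1/16 of each of them.

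Extend this outcome periodically. Every segment of length L is pointwise within 1/16 of one of the segments considered. ∎

Call the points of ρΛ *centers*. Let ‖·‖ be the Euclidean norm in the *curved case* and the maximum norm in the *flat case*. The two groups occupy the regions

R_1 = {A in B : ‖A − O‖ ≤ ρ − δ for some center O},

R_2 = {A in B : ‖A − O‖ ≥ ρ + δ for every center O}.

The *error* of a rule is the volume of the part of R_1 ∪ R_2 that it misclassifies.

### Theorem 4

For each d ≥ 2 there is a constant c_0 > 0 with the following property. If ρ ≤ c_0 and δ ≤ c_0ρ, then every successive rule of length at most

c_0 ρ^(−1)(ρδ)^(−d/2) in the curved case, or

c_0 ρ^(−d)/δ in the flat case,

has error at least c_0δ/ρ.

The same conclusion holds for trees with at most c_0ρ^(−1)(ρδ)^(−(d−1)/2) hyperplanes in the curved case, or at most c_0ρ^(−d) in the flat case.

*Proof.* Throughout, ρ and δ/ρ are sufficiently small in terms of d. The *shell* of a center O is the set where ρ + δ ≤ ‖A − O‖ ≤ ρ + 2δ. The shells are disjoint, their parts in B lie in R_2, and their points satisfy |A − O| ≤ 2√d ρ.

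*Step 1. A test set.* Put w = (L + 3d)ρ and take the disjoint plates of Theorem 3(b). Consider one of them. Its base contains a segment of length Lρ centered at T, and some point T′ of this segment is within ρ/4 of a center O.

For 0 ≤ h ≤ w², the point T′ + hu is within ρ/2 of O. Every ray from this point perpendicular to u spends length at least δ in the shell of O. It does so at distances between ρ/2 and 3dρ from its start, and hence inside the plate. Integrating in polar coordinates and then over h, we find that the plate meets this shell in volume at least cδρ^(d−2)w².

Let E be the union of these intersections, one for each plate. Then E lies in R_2, and

vol(E) ≥ cδ/ρ.  (6)

A point A of E in the shell of O satisfies |(A − O)·u| ≤ ρ/2, where u is the normal of its plate. If A lies in Q_t, Theorem 3(a) gives

|(A − O)·u_t| ≤ ρ/2 + 34√d wρ ≤ 2ρ/3.  (7)

Put V = δ(ρδ)^(d/2) in the curved case and V = δ²ρ^(d−1) in the flat case. We shall prove that every piece Q satisfies

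vol(Q ∩ E) ≤ C vol(Q ∩ R_1) + CV.  (8)

This suffices. A piece assigned to Group 1 misclassifies Q ∩ E, and a piece assigned to Group 2 misclassifies Q ∩ R_1. Summing over pieces gives

vol(E) ≤ C·(error) + C(K + 1)V.

Together with (6), this proves the claim for successive rules once c_0 is small.

*Step 2. Long pieces.* Suppose Q has diameter at least 10Lρ. Divide space into a grid of cubes of diameter ρ/4. For a cube W that meets Q, choose A in Q ∩ W and A′ in Q with |A − A′| ≥ 2Lρ.

The first Lρ units of the segment from A to A′ pass within ρ/4 of a center O. Hence a contraction toward A′, with ratio between 1/2 and 1, carries Q ∩ W into the part of Q within ρ/2 of O. That part lies in R_1. The contraction retains at least the fraction 2^(−d) of the volume, and each center is used by at most C cubes. Therefore vol(Q) ≤ C vol(Q ∩ R_1), which implies (8).

*Step 3. Short pieces: points far from the cutting hyperplane.* Any other piece Q = Q_t meets at most C shells. We may thus divide Q ∩ E into at most C sets, each lying in one shell and having diameter at most ρ/12. It is enough to bound the volume of one such set F by the right side of (8).

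Move the origin to the center of this shell, choose A_0 in F, and put

v_0 = (A_0·u_t)u_t − A_0, v_1 = v_0 − 108dwρ u_t.

The vector v_0 is perpendicular to u_t, and (7) gives ρ/3 ≤ |v_0| ≤ 2√d ρ. We may assume 108dw ≤ 1/12. Then |v_1| ≤ 3dρ ≤ w and v_1·u_t ≤ −36w|v_1|.

For A in F and j = 0, 1, inequality (7) also gives

|A + v_j| ≤ 2ρ/3 + ρ/12 + ρ/12 = 5ρ/6.

Set λ = 18δ/ρ, which we may assume is at most 1. By convexity of the norm,

‖A + μv_j‖ ≤ ρ + 2δ − μρ/6 ≤ ρ − δ for λ ≤ μ ≤ 1.  (9)

By Theorem 3(a) and (9), the point A + λv_1 lies in P_(t−1) ∩ R_1. It also lies in H_t, and hence in Q, provided

A·u_t − b_t > 108dwρλ.

The points of F satisfying this inequality are thus translated by one fixed vector into Q ∩ R_1. Their volume is at most vol(Q ∩ R_1).

*Step 4. Short pieces: points near the cutting hyperplane.* Let F′ be the rest of F, and let D be its diameter. Since 108dwρλ = Cρδ, the set F′ lies in a slab of thickness Cρδ perpendicular to u_t.

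If A and A + μv_0 both lie in F′, with μ > 0, then μ ≤ 1/4 by the bound on the diameter. Inequality (9) then forces μ < λ. Each line parallel to v_0 therefore meets F′ in length at most Cδ. Integrating along v_0, along u_t, and along the other d − 2 orthogonal directions gives

vol(F′) ≤ Cδ·ρδ·D^(d−2).  (10)

In the flat case D ≤ ρ, so this is at most CV. In the curved case it is at most CV when D ≤ 12√(ρδ).

There remains the curved case with D > 12√(ρδ). Take two points of F′ that are more than 12√(ρδ) apart. For one of them, say A*, the points A of F′ with |A − A*| ≥ 6√(ρδ) make up at least half of the volume of F′. For these points,

|(A + A*)/2|² ≤ (ρ + 2δ)² − 9ρδ ≤ (ρ − δ)².

The midpoints therefore lie in Q ∩ R_1, and vol(F′) ≤ 2^(d+1) vol(Q ∩ R_1). This establishes (8).

*Step 5. Trees.* Take E to be the union of all shells contained in B. The lemma shows that there are at least cρ^(−d) of them, so (6) holds. Step 2 applies to any convex set, and so covers the long leaves.

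A short leaf meets at most C shells. In the flat case each has volume at most Cδρ^(d−1). In the curved case, the intersection with a shell either has diameter at most 12√(ρδ), and hence volume at most Cδ(ρδ)^((d−1)/2), or is covered by the midpoint argument of Step 4. Thus (8) holds with these volumes in place of V, and the same summation finishes the argument. ∎

We pass to finite data by a standard sampling bound (see Blumer, Ehrenfeucht, Haussler, and Warmuth, 1989). Suppose a family of rules produces at most M classifications of any 2n points, and ηn ≥ 8. Then the probability that some rule with error probability at least η classifies n independent points correctly is at most

2M·2^(−ηn/2).  (11)

For successive rules or trees with at most K ≥ 1 hyperplanes, M ≤ (2n)^(CK).

### Corollary 2

All the lower bounds in Table 1 hold.

*Proof.* By (11), a sufficiently large uniform sample from R_1 ∪ R_2 has, with positive probability, a misclassified point under every rule covered by Theorem 4.

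In the curved case, the union of the balls of radius ρ about the centers is ρ-round, which gives the second row. Taking ρ = δ/c_0 gives the first.

In the flat case, the faces of the cubes ‖A − O‖ ≤ ρ lie on hyperplanes of the grid (ρ/m)Z^d, and at most C/ρ of these hyperplanes meet B. A point of R_1 and a point of R_2 are separated, with margin δ, by a face hyperplane of the cube containing the first point. Taking ρ = C/k gives the third row. ∎

## FURTHER COMPARISONS OF THE TWO FORMS

Because Theorem 4 tolerates misclassification, it also applies when there is no gap between the groups.

For 1 ≤ β ≤ 2, a *β-fragment* is a region {(y, z) : z > φ(y)}, where φ is a continuously differentiable function on R^(d−1) satisfying

|∇φ| ≤ 1 and |∇φ(y) − ∇φ(y′)| ≤ |y − y′|^(β−1).

We let Group 2 fill the part of B in the region and Group 1 fill the rest, and again measure error by volume.

### Theorem 5

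Let d ≥ 3 and 1 ≤ β ≤ 2. In the worst case over β-fragments, the least error of a successive rule of length K ≥ 1 lies between cK^(−β/d) and CK^(−β/d). For trees with K hyperplanes, the corresponding order is the classical K^(−β/(d−1)).

*Proof.* It suffices to treat large K. Convolve φ with a smooth symmetric kernel of radius w. The result φ_w differs from φ by at most Cw^β, has gradient of length at most 1, and has Hessian of norm at most Cw^(β−2). Hence

g = cw^(2−β)(z − φ_w(y))

is a separator of scale w for the two compact sets on which |z − φ(y)| ≥ Cw^β. These sets omit volume at most Cw^β, and they have N(s) ≤ Cs^(1−d). Theorem 1 and (5) give Cw^(−d) and Cw^(1−d) hyperplanes, respectively. This proves the upper bounds.

For the lower bounds, take the curved example in dimension d − 1 with δ = c_0ρ, and scale it by 1/2. Choose a smooth ψ equal to 1 on R_1 and −1 on R_2, whose derivatives of order j are at most Cρ^(−j) for j ≤ 2. Then φ = cρ^β ψ defines a β-fragment.

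On each hyperplane z = t with |t| < cρ^β, the copy of R_1 belongs to Group 1 and the copy of R_2 to Group 2. A successive rule restricts to a successive rule on this hyperplane. If K ≤ cρ^(−d), Theorem 4 in dimension d − 1 shows that the restriction has error at least c. Integrating over t gives error at least cρ^β, and we choose ρ of order K^(−1/d). The same argument applies to trees with K ≤ cρ^(1−d). ∎

### Theorem 6

Let d ≥ 2. Draw n points independently and uniformly from B, and group them by membership in a fixed ρ-round region Ω. The following hold with probability tending to 1, with constants that may depend on Ω.

(a) The sample is classified correctly by a successive rule of length at most Cn^(d/(d+2)), and by a tree with at most Cn^((d−1)/(d+1)) hyperplanes.

(b) If Ω is the union of the balls of radius ρ = c_0 about the centers, every successive rule that classifies the sample correctly has length at least c(n/ln n)^(d/(d+2)).

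*Proof.* For (a), take δ = n^(−2/(d+2)) for successive rules and δ = n^(−2/(d+1)) for trees. With probability tending to 1, at most Cnδ sample points lie within δ of the boundary. Apply Corollary 1 to the other points.

Perturb the hyperplanes, without moving any sample point to a different piece, so that the values A_i·u_t are distinct for each t. A piece containing m misclassified points then falls into at most 2m + 1 runs of a single group in the direction u_t. Parallel hyperplanes remove these runs in order. The resulting length is at most Cδ^(−d/2) + Cnδ. The same repair in the leaves gives a tree of size Cδ^(−(d−1)/2) + Cnδ.

For (b), Theorem 4 with δ of order K^(−2/d) shows that, for large K, all rules of length at most K have error probability at least η = cK^(−2/d). If K is a sufficiently small multiple of (n/ln n)^(d/(d+2)), the bound (11) tends to zero. ∎

Finally, say that a tree has *margin δ* if each data point is at least δ from every hyperplane on its own path. In the plane, Theorem 2 cannot be improved even for data that have a tree with only k hyperplanes.

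### Theorem 7

Let d = 2, k ≥ C and δ ≤ c/k. Any data set classified correctly by a tree with k hyperplanes and margin δ has a correct successive rule of length at most Ck²/δ. Some such data sets require length at least ck²/δ.

*Proof.* Two points of different groups are separated, with margin δ, at the node where their paths divide. Theorem 2 therefore gives the upper bound.

For the lower bound, draw ⌊k/2⌋ equally spaced lines through the origin and assign the sectors alternately to the two groups. Let R_1 and R_2 consist of the points of these sectors that lie in B and are at least δ from all the lines. A tree with fewer than k hyperplanes and margin δ separates them.

Fix a successive rule and take the disjoint plates of Theorem 3 with w = C/k. Since |Z| ≤ 1/8, the point T = Z + u/4 has length between 1/8 and 3/8 and makes an angle of at most 30° with u. For large k, a point A of a plate that lies in Q_t thus makes an angle of at most 40° with u_t, and A·u_t ≥ 1/12.

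Choose the constant in w so that every segment running the full width of a plate crosses a whole sector of Group 2. Let E consist of the points of R_2 in the plates that lie within 2δ of a bounding ray of their sector. Each plate contributes area at least δw², so

area(E) ≥ cδ/w ≥ ckδ.

We claim that each piece Q = Q_t satisfies

area(Q ∩ E) ≤ Cwδ², unless Q ∩ R_1 has area at least γ,  (12)

where γ > 0 depends only on k and δ.

Suppose first that Q ∩ E meets two sectors. One sector holds a subset of Q ∩ E of area at least area(Q ∩ E)/k. Contract this subset toward a point of Q ∩ E in another sector. All the segments involved remain in A·u_t ≥ 1/12, and each crosses the bisector of a Group 1 sector. At that crossing, the contraction ratio is at least c/k and the distance to every line is at least c/k. Restrict the subset to the best square in a grid of side c/k, and use the ratio belonging to one of its points. The image lies in Q ∩ R_1 and has area at least ck^(−5) area(Q ∩ E). This proves (12) in the first case.

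Otherwise Q ∩ E lies in two strips of width δ, and any strip that it meets makes an angle of at most 45° with u_t. For each strip, choose v of length 6δ with v·u_t = −36w|v|, pointing toward the adjacent ray. For large k, its component across the strip lies between 3δ and 6δ. By Theorem 3(a), translation by v carries the points of Q ∩ E in this strip into P_(t−1) ∩ R_1. Those with A·u_t − b_t > 216wδ land in Q, and the others have area at most Cwδ². Hence area(Q ∩ E) ≤ 2 area(Q ∩ R_1) + Cwδ², and (12) follows.

Now let K ≤ ck²/δ. The pieces with area(Q ∩ E) ≤ Cwδ² cover at most half of E, so some piece has area(Q ∩ E) > Cwδ². By (12), this piece also has area at least γ in R_1. Whichever group it is assigned, the error is bounded below by a positive number independent of the rule. The sampling bound (11) then gives a finite data set on which all such rules fail. ∎

## CONCLUSIONS

In the worst case, a better choice of the points to segregate can bring the successive goal method down to the lengths in Table 1, and no further. The obstacle is the convexity of the unsegregated region, so changes of objective or normalization cannot remove it. For separated groups and curved boundaries, one linear program followed by shifts already reaches the limit. A gain of more than a constant factor requires a different form of rule, such as one that subdivides both sides of a hyperplane.

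Our constants depend on the dimension, and the results concern fine separation with d held fixed. Two questions remain open: whether the logarithm in Theorem 6(b) can be removed, and what replaces k² in Theorem 7 when d ≥ 3.
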